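\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\dive}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fm}{\mathfrak{m}}

\title[Control of poroelasticity equations by injection alone]{Null controllability of poroelasticity equations by fluid injection alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Biot's consolidation model with constant coefficients and isotropic elasticity in two and three dimensions, controlled by a distributed fluid source that must be nonnegative. For the heat equation, such a source can never remove a positive initial state. We prove that a smooth or polyhedral body which is clamped and drained, with zero storage coefficient and scalar permeability, can be brought exactly to rest from every initial state if and only if it is not a ball. If this body is polyhedral, any time $T$ suffices, the source can be supported arbitrarily near the boundary, and the optimal cost is of order $e^{C/T}$ as $T\to0$. For polyhedral bodies with mixed boundary conditions and with positive storage or a traction-free part, we show that controllability in finite time holds exactly when every consolidation mode changes sign. We verify this condition for drained bodies with scalar permeability, small storage, and a small traction-free part inside one face.
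\end{abstract}

\maketitle

\section{Introduction}
Fluid is pumped into porous materials to change their pressure and shape, for example to lift subsiding ground or to perfuse tissue. Often the pump works in one direction only, and one needs to know which states such a source can reach. If the pressure obeyed a diffusion equation, the comparison principle would be decisive: injection could only raise the pressure, and an overpressure could never be removed.

In Biot's model \cite{Biot} the comparison principle fails, as Mandel \cite{Mandel} and Cryer \cite{Cryer} discovered. We show that this failure can be strong enough for injection alone to bring every state exactly to rest, and that the shape of the body decides whether this happens.

\subsection{Biot's consolidation model}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz domain. We call it \emph{smooth} if its boundary is $C^\infty$, and \emph{polyhedral} if it is a polygon or a polyhedron. The displacement $\bu$ and the pressure $p$ satisfy
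\begin{subequations}\label{biot}
\begin{align}
-\dive(\mathcal C\epsilon(\bu))+\alpha\nabla p&=0&&\text{in }(0,T)\times\Omega,\\
s_0\dot p+\alpha\dive\dot{\bu}-\dive(\kappa\nabla p)&=m&&\text{in }(0,T)\times\Omega,
\end{align}
\end{subequations}
where $\epsilon(\bu)$ is the symmetric gradient and $\mathcal C\epsilon=2\mu\epsilon+\lambda(\operatorname{tr}\epsilon)I$. All coefficients are constant, with $\mu,\alpha>0$, $\lambda,s_0\ge0$, and $\kappa$ symmetric positive definite. Injection means $m\ge0$. For two partitions $\partial\Omega=\Gamma_d\cup\Gamma_t=\Gamma_p\cup\Gamma_f$ with $|\Gamma_d|,|\Gamma_p|>0$ we impose
\begin{align*}
\bu&=0\ \text{ on }\Gamma_d,&(\mathcal C\epsilon(\bu)-\alpha pI)\bn&=0\ \text{ on }\Gamma_t,\\
p&=0\ \text{ on }\Gamma_p,&\kappa\nabla p\cdot\bn&=0\ \text{ on }\Gamma_f.
\end{align*}
We work in one of two settings.
\begin{itemize}
\item[(C)] \emph{Confined body with incompressible constituents:} $\Omega$ is smooth or polyhedral, $\Gamma_d=\Gamma_p=\partial\Omega$, $s_0=0$, and $\kappa$ is scalar.
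\item[(N)] \emph{Nondegenerate case:} $\Omega$ is polyhedral, the four boundary parts are finite unions of segments ($d=2$) or polygons ($d=3$), and $s_0+|\Gamma_t|>0$.
\end{itemize}

Optimal control of \eqref{biot} was studied by Bociu and Strikwerda \cite{BS}. Khan, Lee and Singh \cite{KLS} analyzed a finite element method for tracking $\bu$ and $p$ with a distributed source subject to arbitrary bounds $m_a\le m\le m_b$; later developments include \cite{GMV,Lee1,Lee2}. These works characterize or approximate minimizers. Our question is what the admissible controls of \cite{KLS} can achieve when one of the bounds is zero.

In finite dimensions, controllability with one-signed controls is governed by Brammer's eigenvector condition \cite{Brammer}. For scalar parabolic equations, Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} and Pighin and Zuazua \cite{PZ} reach targets whose own control is strictly positive, and they show that a positive waiting time is needed. That approach uses small perturbations of the target control, so it does not apply to the rest state, whose control lies on the boundary of the constraint set. Pouchol, Tr\'elat and Zhang studied the obstructions for nonnegative internal controls \cite{PTZ1} and gave dual conditions for reachability under conic constraints \cite{PTZ2}. We know of no earlier published controllability result for \eqref{biot} under a sign constraint.

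\subsection{Primary contributions}
We call \eqref{biot} \emph{injection controllable} if every initial state can be brought exactly to rest by a bounded source $m\ge0$ (Definition~\ref{def:control}). The main results are the following.
\begin{itemize}
\item \textit{The ball is the only exception:} In setting (C), the system is injection controllable in finite time if and only if $\Omega$ is not a ball (Theorems~\ref{thm:poly} and~\ref{thm:smooth}).
\item \textit{No waiting time:} In setting (C), every $T>0$ suffices unless $\partial\Omega$ is real analytic. On polyhedral domains the source can be supported in any neighborhood of $\partial\Omega$, and the cost $e^{C/T}$ for small $T$ is sharp up to the value of $C$ (Theorems~\ref{thm:poly} and~\ref{thm:smooth}).
\item \textit{Mixed conditions and positive storage:} In setting (N), injection controllability in finite time holds if and only if every consolidation mode changes sign, and only finitely many eigenvalues can violate this condition (Theorem~\ref{thm:criterion}). The condition holds for drained bodies with scalar $\kappa$ when $s_0$ and $|\Gamma_t|$ are small and $\Gamma_t$ stays in a fixed compact part of an open face (Theorem~\ref{thm:robust}).
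\end{itemize}

The mechanism in setting (C) is as follows. The total fluid content is conserved, so the boundary flux of a free solution has mean zero. If the pressure is nonnegative, the flux also has a sign, and therefore vanishes. The obstructions to controllability thus solve Schiffer's overdetermined problem. That problem does have solutions on domains other than balls, as Colbrook and Stepaniants recently showed (see \cite{Guo} for an account and for convex examples), but Serrin's method \cite{Serrin} rules out solutions of one sign. Most of our work goes into making this argument uniform at high frequencies, which exact controllability requires.

\subsection{Organization of the paper}
Section~\ref{sec:well} reduces the problem to a one-sided observability inequality and identifies the two ways in which it can fail. Section~\ref{sec:C} treats setting (C), and Section~\ref{sec:N} treats setting (N). Section~\ref{sec:concl} lists what remains open.

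\section{Well-posedness and duality}\label{sec:well}

\subsection{Notations}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For a function $q$, we denote its mean by $\bar q$ and its extension by zero to $\R^d$ by $\tilde q$, and we set $q_\pm=\max(\pm q,0)$. The total variation of a measure $\sigma$ is $|\sigma|$, and $\dd(x)=\dist(x,\partial\Omega)$. A quantity is \emph{negligible} as $k\to\infty$ if it is $O(k^{-N})$ for every $N$. The constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. Let
\begin{gather*}
\boldsymbol V=\{\bv\in H^1(\Omega;\R^d):\bv|_{\Gamma_d}=0\},\qquad Q=\{q\in H^1(\Omega):q|_{\Gamma_p}=0\},\\
a_{\bu}(\bu,\bv)=(\mathcal C\epsilon(\bu),\epsilon(\bv)),\qquad a_p(q,\psi)=(\kappa\nabla q,\nabla\psi).
\end{gather*}
Multiplying \eqref{biot} by a constant, we arrange that $s_0+\alpha^2/(\lambda+2\mu)=1$. When $\kappa$ is scalar, we rescale time so that $\kappa=I$.

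\subsection{The pressure equation}
We eliminate the displacement as in \cite{Showalter}. For $q\in L^2(\Omega)$ define $\bu[q]\in\boldsymbol V$ and $Mq\in L^2(\Omega)$ by
\[
a_{\bu}(\bu[q],\bv)=\alpha(q,\dive\bv)\quad\forall\bv\in\boldsymbol V,\qquad Mq=s_0q+\alpha\dive\bu[q].
\]
Let $P$ be the orthogonal projection of $L^2(\Omega)$ onto the harmonic functions. The next lemma is classical in the theory of the Cosserat spectrum \cite{Mikhlin}.

\begin{lemma}\label{lem:M}
The operator $M$ is bounded and self-adjoint, $K:=I-M$ satisfies $K=PKP$, and $(Mq,q)\ge c\|q-\bar q\|^2$. In setting \textup{(C)}, $M1=0$. In setting \textup{(N)}, $(Mq,q)\ge c\|q\|^2$.
\end{lemma}
\begin{proof}
We have $(Mq,\psi)=s_0(q,\psi)+a_{\bu}(\bu[q],\bu[\psi])$. The lower bounds follow from the inf-sup condition for the divergence, and $\bu[1]=0$ in setting (C). For $\psi\in C_c^\infty(\Omega)$ one checks that $\bu[\Delta\psi]=\alpha(\lambda+2\mu)^{-1}\nabla\psi$, so $K\Delta\psi=0$. The functions $\Delta\psi$ are dense in $\ker P$. Hence $K=KP$, and $K=PKP$ by symmetry.
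\end{proof}

The state space is $X=L^2(\Omega)/\ker M$, with inner product $(q,\psi)_M=(Mq,\psi)$. The map $Q\to X$ is injective and compact, with dense range. \emph{An element of $X$ that has a representative in $Q$ is always identified with that representative.} For $p_0\in X$ and $m\in L^2((0,T)\times\Omega)$, Lions' theorem gives a unique $p\in L^2(0,T;Q)\cap C([0,T];X)$ with
\begin{equation}\label{weak}
\frac{d}{dt}(p,\psi)_M+a_p(p,\psi)=(m,\psi)\quad\forall\psi\in Q,\qquad p(0)=p_0.
\end{equation}
The pair $(\bu[p],p)$ is the weak solution of \eqref{biot}. If $p(T)=0$ in $X$, then the displacement and the fluid content vanish at time $T$, and $(\bu,p)$ is identically zero once the source is switched off.

Let $L$ be the self-adjoint operator in $X$ associated with $a_p$. It has compact resolvent and a smallest eigenvalue $\Lambda_1>0$. Its eigenfunctions are the \emph{consolidation modes}, or simply modes. A \emph{free solution} is a function $r(t)=e^{-tL}r_0$ with $r_0\in X$.

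\subsection{One-sided observability}
\begin{definition}\label{def:control}
Let $\omega\subset\Omega$ be open. The system is injection controllable from $\omega$ in time $T$ with cost $C_T$ if, for every $p_0\in X$, there is a source $m$ vanishing outside $\omega$ such that $0\le m\le C_T\|p_0\|_M$ and $p(T)=0$. If $\omega$ is not mentioned, then $\omega=\Omega$.
\end{definition}

Part (a) below is a standard duality statement; compare \cite{PTZ2}.

\begin{lemma}\label{lem:dual}
\textup{(a)} Injection controllability from $\omega$ in time $T$ with cost $C_T$ holds if and only if every free solution satisfies
\begin{equation}\label{obs}
\|r(T)\|_M\le C_T\|r_-\|_{L^1((0,T)\times\omega)}.
\end{equation}
\textup{(b)} If $\phi\ge0$ is a mode, then no nonnegative source drives $p_0=\phi$ to zero in any time.
\end{lemma}
\begin{proof}
From \eqref{weak},
\begin{equation}\label{dual}
(p(T),r_0)_M=(p_0,r(T))_M+\int_0^T(m(T-t),r(t))\,dt.
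\end{equation}
Taking $p_0=r(T)$ shows that \eqref{obs} is necessary, and taking $p_0=r_0=\phi$ proves (b).

Assume \eqref{obs}. Then $r|_{(0,T)\times\omega}\mapsto-(p_0,r(T))_M$ is a well-defined linear functional, dominated by the sublinear functional $f\mapsto C_T\|p_0\|_M\|f_+\|_{L^1}$. By the Hahn--Banach theorem it extends to $L^1((0,T)\times\omega)$ with the same domination. The extension is represented by a function with values in $[0,C_T\|p_0\|_M]$. Its time reversal is the required source, by \eqref{dual}.
\end{proof}

\begin{remark}
Suppose that the system is injection controllable in time $T$. After a period of free decay, every $p_0$ is brought to rest by a source with $0\le m\le m_b$, in total time $T+\Lambda_1^{-1}\log_+(C_T\|p_0\|_M/m_b)$. This covers the admissible set of \cite{KLS} when one bound is zero, since extraction is symmetric to injection. Moreover, by linearity, every state in the dense set $e^{-TL}X$ can be reached from every $p_0$ in time $T$ with $m\ge0$.
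\end{remark}

\subsection{Nonnegative quasimodes}
\begin{definition}\label{def:quasi}
A nonnegative quasimode is a sequence $(k_n,q_n)$ with $k_n\to\infty$ and $\|q_n\|_M=1$ such that
\begin{itemize}
\item[(i)] $q_n\in D(L^j)$ and $\|(L-k_n^2)^jq_n\|_M\le C_jk_n^{6j/5}$ for every $j\ge1$;
\item[(ii)] $\sup_{0\le t\le k_n^{-2}}\|(e^{-tL}q_n)_-\|$ is negligible.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reduce}
Suppose that there is no nonnegative quasimode.
\begin{itemize}
\item[(a)] Only finitely many eigenvalues have a nonnegative mode.
\item[(b)] If the system is not injection controllable in time $T$, then some nonzero free solution is nonnegative on $(0,T/2)\times\Omega$.
\item[(c)] If every mode changes sign, then the system is injection controllable in some finite time.
\end{itemize}
\end{lemma}
\begin{proof}
Normalized nonnegative modes with eigenvalues tending to infinity form a nonnegative quasimode, which gives (a). For (b) let $T_n=T$. For (c) suppose that controllability fails in every time, and let $T_n=n$. Put $\tau=T_1/2$. By Lemma~\ref{lem:dual} there are free solutions $r_n$ with
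\[
\|r_n(T_n)\|_M=1,\qquad\|(r_n)_-\|_{L^1((0,T_n)\times\Omega)}\le1/n.
\]
The function $f_n(t)=\log\|r_n(t)\|_M$ is convex, decreasing, and nonnegative on $[0,T_n]$. Set $N_n=-f_n'=a_p(r_n,r_n)/\|r_n\|_M^2$.

Suppose first that $N_n(\tau)$ is bounded along a subsequence. Then $r_n(\tau)/\|r_n(\tau)\|_M$ is bounded in $Q$, and a further subsequence converges in $X$. The limit generates a nonzero free solution $r$ that is nonnegative for $0<t<\lim T_n-\tau$. This is the conclusion of (b). In case (c), let $\Lambda$ be the lowest eigenvalue present in $r$. Then $e^{\Lambda t}r(t)$ converges in $Q$ to a nonnegative mode as $t\to\infty$, a contradiction.

It remains to exclude $N_n(\tau)\to\infty$. We drop the index $n$ and set $w(t)=\frac18\tau N(\tau)(\tau/t)^4$. The function $f-w$ tends to $-\infty$ at $0$ and has negative derivative at $\tau$. Its maximum on $(0,\tau]$ is therefore attained at an interior point $t_*$. Define
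\[
k^2=N(t_*)=-w'(t_*)=\tfrac12N(\tau)(\tau/t_*)^5,\qquad q=r(t_*)/\|r(t_*)\|_M.
\]
Since $N(t_*)\ge N(\tau)$, we have $k\to\infty$ and $t_*\le2^{-1/5}\tau$. Also $t_*\ge k^{-2/5}$ for large $n$, so $w''(t_*)=5k^2/t_*\le5k^{12/5}$. For $s=\pm k^{-6/5}$ it follows that
\[
f(t_*+s)-f(t_*)\le w(t_*+s)-w(t_*)\le-k^2s+C.
\]
This means $\|e^{-s(L-k^2)}q\|_M\le C$, and the spectral theorem gives (i). Next,
\[
f(t_*)\ge w(t_*)-w(\tau)\ge c\,w(t_*)\ge ck^{8/5}.
\]
Hence the integral of $\|(e^{-tL}q)_-\|_{L^1}$ over $0<t<2k^{-2}$ is at most $e^{-ck^{8/5}}$. By (i), the integrand is Lipschitz in $t$ with constant $Ck^3$, so it is uniformly negligible. Interpolation with $\|e^{-tL}q\|_{L^6}\le Ck$ gives (ii). We have constructed a nonnegative quasimode, contrary to the hypothesis.
\end{proof}

Quasimodes will be excluded with the help of the following fact.

\begin{lemma}\label{lem:fourier}
\textup{(a)} Let $\fm\ge0$ be a finite measure on $\R^j$ with $\hat\fm\ge0$. Suppose that $\fm$ vanishes near $0$, or that $j=1$ and $\fm$ is carried by a countable set not containing $0$. Then $\fm=0$.

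\textup{(b)} Let $v_n$ be real and bounded in $H^1(\R^d)$. If $(v_n)_-\to0$ in $L^2(\R^d)$ and $\hat v_n\to0$ in $L^2$ of a neighborhood of $0$, then $v_n\to0$ in $L^2(\R^d)$.
\end{lemma}
\begin{proof}
In the first case of (a), take a Schwartz function $g\ge0$ with $g(0)>0$ whose Fourier transform is supported near $0$. Then $\int g\hat\fm=0$, so $\hat\fm(0)=0$. In the second case, Wiener's theorem gives
\[
\sum_\xi\fm(\{\xi\})^2=\operatorname{mean}(\hat\fm^2)\le\hat\fm(0)\operatorname{mean}(\hat\fm)=\hat\fm(0)\,\fm(\{0\})=0.
\]
For (b), the measures $|\hat v_n|^2d\xi$ are tight. The Fourier transform of any limit is a positive multiple of $\lim\int v_n(x)v_n(x+\cdot)\,dx$, which is nonnegative. Now apply (a).
\end{proof}

\section{Confined bodies with incompressible constituents}\label{sec:C}
Throughout this section we assume (C). Fix $\dd_0>0$ and let $\omega=\{x\in\Omega:\dd(x)<\dd_0\}$.

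\subsection{A priori estimate of the boundary flux}
For $q\in D(L^2)$ set $\|q\|_*=\|L^2q\|_M$. The functions $q$ and $Lq$ lie in $H^1_0(\Omega)$, with $-\Delta q=MLq$ and $-\Delta Lq=ML^2q$. Define a number $G(q)$ and a distribution $\cR(q)$ on $\R^d$, both linear in $q$, by
\begin{equation}\label{defR}
G(q)=\overline{Lq},\qquad\Delta\tilde q+\widetilde{Lq}=G(q)1_\Omega+\cR(q).
\end{equation}

\begin{lemma}\label{lem:flux}
$\cR(q)$ is a finite measure on $\overline\Omega$, and
\[
|\cR(q)|\le C\|q_-\|_{L^1(\omega)}^\theta\|q\|_*^{1-\theta}\le C\|q\|_*.
\]
\end{lemma}
\begin{proof}
Normalize $\|q\|_*=1$ and put $\varepsilon=\|q_-\|_{L^1(\omega)}\le C$.

\emph{Step 1: the flux.} Let $\sigma=\Delta\tilde q-\widetilde{\Delta q}$. For smooth $\psi$,
\[
\langle\sigma,\psi\rangle=(q,\Delta\psi)-(\Delta q,\psi)=-(\nabla q,\nabla\psi)-(\Delta q,\psi).
\]
The last expression depends only on the trace of $\psi\in H^1(\Omega)$. Moreover $\langle\sigma,1\rangle=(MLq,1)=0$.

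For $0<\delta\le1$ let $\psi_\delta$ and $\chi_\delta$ solve $v=\delta^2\Delta v$ in $\Omega$, with boundary values $\psi$ and $1$. The maximum principle gives $0\le\chi_\delta\le1$, $|\psi_\delta|\le\|\psi\|_{L^\infty(\Omega)}\chi_\delta$, and $\chi_\delta\le Ce^{-c/\delta}$ in $\Omega\setminus\omega$. Comparing the energy of $\chi_\delta$ with that of $(1-\dd/\delta)_+$ gives $\|\chi_\delta\|^2\le C\delta$.

With $g=\delta^{-2}q-\Delta q$ we have $\langle\sigma,\psi\rangle=(g,\psi_\delta)$, and in particular $(g,\chi_\delta)=0$. Thus $\sigma$ is a measure, and
\[
|\sigma|\le(|g|,\chi_\delta)=2(g_-,\chi_\delta)\le C(\delta^{-2}\varepsilon+\delta^{1/2}).
\]
Optimizing in $\delta$ gives $|\sigma|\le C\varepsilon^{1/5}$.

\emph{Step 2: the harmonic part of $\Delta q$.} On a bounded Lipschitz domain there is $b\in(2,6)$ such that the Laplace and Lam\'e operators are isomorphisms from $W^{1,b}_0$ to $W^{-1,b}$ \cite{Groger,HMW}. Since $Lq\in H^1_0\subset L^b$, both $\Delta q=-\alpha\dive\bu[Lq]$ and $\nabla q$ are bounded in $L^b(\Omega)$.

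Choose a finite smooth partition of unity $\{\vartheta_i\}$ near $\overline\Omega$ and vectors $e_i$ such that the ball $B(x+\delta e_i,c\delta)$ lies in $\Omega$ for all $x\in\overline\Omega\cap\supp\vartheta_i$ and all small $\delta$. Let $w$ be harmonic with $\|w\|=1$, and set $w_i=w(\cdot+\delta e_i)$ and $\psi=\sum\vartheta_iw_i$. Then $\psi$ is smooth near $\overline\Omega$, and $\|\psi\|_{L^\infty(\Omega)}\le C\delta^{-d/2}$. For the conjugate exponent $b'<2$ and some $\gamma>0$,
\[
\|w_i-w\|_{L^{b'}(\Omega\cap\supp\vartheta_i)}\le C\delta^\gamma.
\]
Indeed, use H\"older's inequality where $\dd<\sqrt\delta$, and the interior gradient estimate elsewhere. Since $w_i$ is harmonic and $\sum\vartheta_i=1$, integration by parts gives
\[
(q,\Delta\psi)=-\sum_i(w_i-w,\,2\nabla q\cdot\nabla\vartheta_i+q\Delta\vartheta_i)=O(\delta^\gamma).
\]
Consequently
\[
(\Delta q,w)=(\Delta q,w-\psi)+(q,\Delta\psi)-\langle\sigma,\psi\rangle=O(\delta^\gamma+\delta^{-d/2}\varepsilon^{1/5}).
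\]
Optimizing in $\delta$ yields $\|P\Delta q\|\le C\varepsilon^\theta$.

\emph{Step 3: conclusion.} Let $f=Lq-G(q)$. Then $Pf$ has mean zero and $MPf=-P\Delta q$, so $\|Pf\|\le C\varepsilon^\theta$ by Lemma~\ref{lem:M}. In $\Omega$ we have $\Delta q+f=Kf=KPf$. Hence $\cR(q)=\sigma+\widetilde{KPf}$, and the lemma follows.
\end{proof}

\subsection{Polyhedral domains}
The next lemma is a quantitative use of the principle that a source with a corner must radiate; see \cite{Blasten}.

\begin{lemma}\label{lem:edge}
If $\Omega$ is polyhedral, then $|G(q)|\le C\|q_-\|_{L^1(\omega)}^\theta\|q\|_*^{1-\theta}$.
\end{lemma}
\begin{proof}
Let $\|q\|_*=1$. Since $Lq\in H^1_0(\Omega)$, $\|\Delta Lq\|\le C$ and $d\le3$, we have $\|Lq\|_{C^\gamma(\overline\Omega)}\le C$ for some $\gamma\in(0,1)$ \cite[Theorem~8.29]{GT}.

Choose $x_0\in\partial\Omega$ near which $\Omega$ is a wedge of angle different from $\pi$. Let $E$ be the edge line of this wedge, with $E=\{x_0\}$ if $d=2$. Let $x_\rho$ be the point at distance $\rho$ from $x_0$ on the exterior bisector. For small $\rho$ we have $|x-x_\rho|\ge c(\rho+|x-x_0|)$ for all $x\in\overline\Omega$.

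Let $\Phi$ be the fundamental solution of $\Delta$. Since $\Phi*\Delta\tilde q=\tilde q$ vanishes near $x_\rho$, \eqref{defR} gives
\[
G(q)\,\nabla^3(\Phi*1_\Omega)(x_\rho)=\nabla^3(\Phi*\widetilde{Lq})(x_\rho)-\nabla^3(\Phi*\cR(q))(x_\rho).
\]
As $|Lq(x)|\le C|x-x_0|^\gamma$, the right side is $O(\rho^{\gamma-1}+\rho^{-d-1}|\cR(q)|)$.

Let $\tau_1,\tau_2$ be the directions of the two faces orthogonal to $E$. Near $x_0$, the distribution $\partial_{\tau_1}\partial_{\tau_2}1_\Omega$ is a nonzero multiple of the uniform measure on $E$. Therefore $\partial_{\tau_1}\partial_{\tau_2}(\Phi*1_\Omega)$ is a nonzero multiple of $\log\dist(\cdot,E)$ plus a harmonic function, and $|\nabla^3(\Phi*1_\Omega)(x_\rho)|\ge c/\rho$. It follows that $|G(q)|\le C(\rho^\gamma+\rho^{-d}|\cR(q)|)$. We conclude by Lemma~\ref{lem:flux}, after optimizing in $\rho$.
\end{proof}

\begin{theorem}\label{thm:poly}
Assume \textup{(C)} with $\Omega$ polyhedral, and let $\omega=\{x\in\Omega:\dd(x)<\dd_0\}$ for any $\dd_0>0$. There is $C>0$ such that, for all $0<T\le1$, the system is injection controllable from $\omega$ in time $T$ with cost $e^{C/T}$. There is also $c>0$ such that, for small $T$, every cost is at least $e^{c/T}$, even if the source may act in all of $\Omega$.
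\end{theorem}
\begin{proof}
Let $r$ be a free solution, let $t>0$ and $0<\tau\le1$, and put $I=\|r_-\|_{L^1((t,t+\tau)\times\omega)}$. By \eqref{defR},
\[
\mathcal E:=\partial_t\tilde r-\Delta\tilde r=-G(r)1_\Omega-\cR(r)\quad\text{in }\R^d.
\]
On $(t+\tau/2,t+\tau)$ we have $\|r(s)\|_*\le C\tau^{-2}\|r(t)\|_M$. Lemmas~\ref{lem:flux} and~\ref{lem:edge} then give
\[
\int_{t+\tau/2}^{t+\tau}|\mathcal E(s)|\,ds\le C\tau^{-2}I^\theta\|r(t)\|_M^{1-\theta}.
\]
Let $v$ be the spatial mollification of $\tilde r$ at scale $\delta\le1$. It is supported in a fixed ball $B$ and solves the heat equation with a source of $L^2$ norm at most $C\delta^{-d/2}|\mathcal E(s)|$. In a larger ball $B'$, solutions $z$ of the homogeneous Dirichlet heat equation satisfy
\[
\|z(\tau)\|_{L^2(B')}\le e^{C/\tau}\|z\|_{L^2((0,\tau)\times(B'\setminus\overline B))},\qquad0<\tau\le1;
\]
see \cite{FCZ}. We apply this on $(t+\tau/2,t+\tau)$ to $v$ minus its Duhamel term, using that $v=0$ outside $B$. Since $\|\tilde r-v\|_{L^2(\R^d)}\le C\delta\|\nabla r\|$, we obtain
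\[
\|r(t+\tau)\|_M\le C\delta\tau^{-1/2}\|r(t)\|_M+\delta^{-d/2}e^{C/\tau}I^\theta\|r(t)\|_M^{1-\theta}.
\]
Choose $\delta=c\tau^{1/2}e^{-1/\tau}$ and use Young's inequality. For some constant $A>0$,
\begin{equation}\label{step}
e^{-A/\tau}\|r(t+\tau)\|_M-e^{-(A+1)/\tau}\|r(t)\|_M\le I.
\end{equation}
We sum these inequalities as in \cite{Miller,AEWZ}. Put $t_l=T(A/(A+1))^l$ and $\tau_l=t_l-t_{l+1}$, so that $(A+1)/\tau_l=A/\tau_{l+1}$. The left sides of \eqref{step} on the intervals $(t_{l+1},t_l)$ telescope. This proves \eqref{obs} with $C_T=e^{A(A+1)/T}$.

For the lower bound, take a nonzero $r_0\in C_c^\infty(\Omega)$ with $r_0\ge0$, and $0\le\eta\in C_c^\infty(\Omega)$ equal to $1$ near $\supp r_0$. Let $v\ge0$ now be the heat flow of $r_0$ in $\R^d$, and let $V=\int_0^tv$. Set
\[
r^\sharp=r_0+\Delta(\eta V)=\eta v+[\Delta,\eta]V.
\]
The commutator term is $O(e^{-c/t})$ with all its spatial derivatives. By Lemma~\ref{lem:M}, $M\partial_tr^\sharp=\Delta(\eta v)$, so $M\partial_tr^\sharp-\Delta r^\sharp=O(e^{-c/t})$. The energy estimate shows that $r=e^{-tL}r_0$ differs from $r^\sharp$ by $O(e^{-c/T})$ in $L^2(0,T;H^1_0)$. Hence $\|r_-\|_{L^1((0,T)\times\Omega)}\le Ce^{-c/T}$, whereas $\|r(T)\|_M\to\|r_0\|_M>0$ as $T\to0$. Lemma~\ref{lem:dual} completes the proof.
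\end{proof}

\subsection{Smooth domains}
We call $\Lambda>0$ a \emph{Schiffer eigenvalue} if some $\phi\in H^1_0(\Omega)$ satisfies
\begin{equation}\label{schiffer}
\Delta\tilde\phi+\Lambda\tilde\phi=G1_\Omega\quad\text{in }\R^d
\end{equation}
with a constant $G\ne0$. Equivalently, $\phi-G/\Lambda$ is a Neumann eigenfunction that is constant on $\partial\Omega$. In that case $\partial\Omega$ is real analytic \cite{KN}.

If a mode $\phi$ has $\cR(\phi)=0$, then it satisfies \eqref{schiffer}. Here $G\ne0$, because the Helmholtz equation has no nonzero compactly supported solution. By Lemma~\ref{lem:flux}, this applies to every nonnegative mode.

The next lemma is Serrin's theorem \cite{Serrin}, except that $\phi$ may vanish inside $\Omega$. We give the argument with this modification.

\begin{lemma}\label{lem:ball}
A smooth domain has a nonnegative mode if and only if it is a ball.
\end{lemma}
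\begin{proof}
On the unit ball, let $j(s)=J_0(s)$ if $d=2$ and $j(s)=\sin s/s$ if $d=3$. Let $k$ be the first positive zero of $j'$. Then $\phi=j(k|x|)-j(k)$ is nonnegative and lies in $H^2_0(\Omega)$, so $M\Delta\phi=\Delta\phi$. Applying $M$ to $-\Delta\phi=k^2(\phi+j(k))$ gives $-\Delta\phi=k^2M\phi$. Thus $\phi$ is a mode. Other balls follow by scaling.

Conversely, let $\phi\ge0$ be a mode. By \eqref{schiffer}, $\phi\in C^\infty(\overline\Omega)$ and $G=\Lambda\bar\phi>0$. On $\partial\Omega$ we have $\phi=0$, $\nabla\phi=0$ and $\nabla^2\phi=G\,\bn\otimes\bn$. Hence the interior zeros of $\phi$ stay at positive distance from $\partial\Omega$.

Fix a unit vector $e$. Let $x^t$ be the reflection of $x$ in the plane $\{x\cdot e=t\}$, and let $\Sigma_t=\Omega\cap\{x\cdot e>t\}$. Decrease $t$ to the first value $t_*$ at which the reflected cap touches $\partial\Omega$ off the plane, or the plane is orthogonal to $\partial\Omega$ at some point. For $t\ge t_*$, the function $w_t(x)=\phi(x^t)-\phi(x)$ satisfies $\Delta w_t+\Lambda w_t=0$ in $\Sigma_t$ and is nonnegative on $\partial\Sigma_t$.

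Suppose that $w_t\equiv0$ in a component $\Sigma$ of $\Sigma_t$. The set $\partial\Sigma\cap\{x\cdot e>t\}$ is a connected graph over part of the plane, and its closure meets the plane on $\partial\Omega$. Its reflection is a connected set of zeros of $\phi$ that accumulates at $\partial\Omega$, so it lies in $\partial\Omega$. This forces $t=t_*$. Since $\Omega$ is connected, $\Omega$ is then the union of $\Sigma$, its base and its reflection.

For $t>t_*$, the strong maximum principle therefore turns $w_t\ge0$ into $w_t>0$. The maximum principle for sets of small measure \cite{BN} starts the motion of the plane and continues it, and gives $w_{t_*}\ge0$. At a touching point, $w_{t_*}$ and its gradient vanish. At a point of orthogonality, its Hessian vanishes as well, because $\bn\otimes\bn$ is invariant under the reflection. By Hopf's lemma or Serrin's corner lemma \cite[Lemma~1]{Serrin}, respectively, a nonnegative superharmonic function with these properties vanishes in the adjacent component. So $\Omega$ is symmetric and convex in every direction $e$, and it is a ball.
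\end{proof}

At high frequency, we show that the curvature of the boundary focuses the mode enough to make it negative one wavelength inside $\Omega$.

\begin{lemma}\label{lem:focus}
If $\Omega$ is smooth, there is no nonnegative quasimode.
\end{lemma}
\begin{proof}
Suppose that $(k_n,q_n)$ is one. Drop the index $n$, and write $q^{(j)}=(L-k^2)^jq$ and $G_j=G(q^{(j)})$.

By Lemma~\ref{lem:flux} and Definition~\ref{def:quasi}, the measure $\cR(e^{-tL}q)$ is negligible for $0\le t\le k^{-2}$, and its second derivative in $t$ is $O(k^8)$. Its first derivative at $t=0$, which is $-\cR(Lq)$, is therefore negligible too. Thus, up to negligible measures on $\overline\Omega$,
\begin{equation}\label{chain}
(\Delta+k^2)\widetilde{q^{(j)}}=-\widetilde{q^{(j+1)}}+G_j1_\Omega,\qquad j=0,1.
\end{equation}
For $f\in H^1_0(\Omega)$, apply the multiplicative trace inequality to $f-\bar f$ on the surfaces $\{\dd=s\}$, $0\le s\le s_1$, with $s_1$ small. This gives $|\bar f|^2+\|f\|^2_{L^2(\{\dd=s\})}\le C\|f\|_M\|\nabla f\|$. Since $\|\nabla q^{(j)}\|\le Ck^{1+6j/5}$, we get
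\begin{equation}\label{sizes}
\|q^{(j)}\|+\|q^{(j)}\|_{L^2(\{\dd=s\})}\le Ck^{1/2+6j/5}.
\end{equation}
In particular $G_0=k^2\bar q+O(k^{17/10})$ and $|G_1|\le Ck^{37/10}$.

We claim that $G_0\ge ck^2$ for large $n$. Otherwise $\bar q\to0$ along a subsequence, because $q_-\to0$. Then $\|q\|$ is bounded. Put $v(x)=k^{-d/2}\tilde q(x/k)$. This function is bounded in $H^1(\R^d)$, and \eqref{chain} gives $(1-|\xi|^2)\hat v\to0$ in $L^2_{\rm loc}$. Lemma~\ref{lem:fourier}(b) yields $\|q\|\to0$, which contradicts $\|q\|_M=1$.

Near a boundary point farthest from the origin, use coordinates $x=x'-s\bn(x')$ with $x'\in\partial\Omega$, and write $dx=J(x',s)\,dx'ds$. The mean curvature is positive there, so $\partial_sJ(x',0)<0$. Take a nonzero smooth cutoff $a(x')\ge0$ supported in this patch, and define
\[
Z_j(s)=\int aJ^{1/2}\,\widetilde{q^{(j)}}\,dx',\qquad A(s)=\int aJ^{1/2}dx'=A_0-A_1s+O(s^2),
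\]
where $A_1>0$. For any smooth $\beta(s)$ we have $\Delta(aJ^{-1/2}\beta)=aJ^{-1/2}\beta''+b\beta$, with a smooth function $b$ independent of $\beta$. Testing \eqref{chain} with $aJ^{-1/2}\beta$ and using \eqref{sizes} gives
\[
Z_j''+k^2Z_j=-Z_{j+1}+\bigl(G_jA+O(k^{1/2+6j/5})\bigr)1_{s>0},\qquad j=0,1,
\]
in the sense of distributions near $s=0$, up to negligible measures supported in $s\ge0$. Also $Z_j=0$ for $s<0$.

Let $\ell=2\pi/k$ and $\cT g(s)=k^{-1}\int_0^s\sin(k(s-s'))g(s')\,ds'$. The norm of $\cT$ on $L^\infty(0,\ell)$ is $O(k^{-2})$. Since $Z_2=O(k^{29/10})$, solving the two equations in turn gives
\[
Z_0=G_0\cT A-G_1\cT^2A+O(k^{-11/10})\quad\text{on }[0,\ell].
\]
A direct computation shows that
\[
\cT1=\frac{1-\cos ks}{k^2},\qquad\cT s=\frac{ks-\sin ks}{k^3},\qquad\cT^21=\frac{1-\cos ks-\frac12ks\sin ks}{k^4}.
\]
Hence $\cT A(\ell)=-2\pi A_1k^{-3}+O(k^{-4})$ and $\cT^2A(\ell)=O(k^{-5})$. It follows that $Z_0(\ell)\le-c/k$ for large $n$. But $\|q_-\|_{L^2(\{\dd=\ell\})}^2\le C\|q_-\|\,\|\nabla q\|$ is negligible, a contradiction.
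\end{proof}

\begin{theorem}\label{thm:smooth}
Assume \textup{(C)} with $\Omega$ smooth. The system is injection controllable in some finite time if and only if $\Omega$ is not a ball. If $\Omega$ is not a ball and has at most one Schiffer eigenvalue, in particular if $\partial\Omega$ is not real analytic, then the system is injection controllable in every time $T>0$.
\end{theorem}
\begin{proof}
The first assertion follows from Lemmas~\ref{lem:dual}(b), \ref{lem:reduce}(c), \ref{lem:ball} and~\ref{lem:focus}.

For the second, suppose that controllability fails in time $T$. Lemma~\ref{lem:reduce}(b) gives a nonzero free solution $r(t)=\sum e^{-\Lambda t}\phi_\Lambda$, summed over the distinct eigenvalues, that is nonnegative for $t<T/2$. By Lemma~\ref{lem:flux}, $\cR(r(t))=0$ for these $t$, and by analyticity for all $t>0$. Uniqueness for Dirichlet series gives $\cR(\phi_\Lambda)=0$ for each $\Lambda$. So only Schiffer eigenvalues occur in $r$. There is at most one of them, so $r(0)$ is a nonnegative mode. This contradicts Lemma~\ref{lem:ball}.
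\end{proof}

\section{Mixed boundary conditions and positive storage}\label{sec:N}
In this section $\Omega$ is polyhedral. The flux argument is no longer available, and quasimodes could concentrate at faces, edges or vertices.

\subsection{High-frequency analysis}
The following lemma will be used in two situations.
\begin{itemize}
\item[(A)] There is one fixed system satisfying (N).
\item[(B)] There is a sequence of systems, indexed by $n$, with $\kappa=I$ and $\Gamma_p=\partial\Omega$. The coefficients converge, with positive limits for $\mu$ and $\alpha$. The sets $\Gamma_t$ lie in a fixed compact subset $F_0$ of an open face (an open side if $d=2$).
\end{itemize}
In case (B), the bound for $q\mapsto\nabla\bu[q]$ and the inequality $(Mq,q)\ge c\|q-\bar q\|^2$ are uniform in $n$.

\begin{lemma}\label{lem:high}
In case \textup{(A)} or \textup{(B)}, let $k_n\to\infty$ and let $q_n\in Q$ satisfy $\|q_n\|=1$, $\|(q_n)_-\|\to0$, and
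\begin{equation}\label{approx}
k_n^{-2}a_p(q_n,\psi)=(Mq_n+e_n,\psi)\quad\forall\psi\in Q,\qquad\|e_n\|\to0.
\end{equation}
Then $\bar q_n$ does not tend to $0$.
\end{lemma}
\begin{proof}
Put $\bu_n=\bu[q_n]$ and $h_n=Kq_n$. The function $h_n$ is harmonic, and $q_n$, $k_n^{-1}\nabla q_n$, $\nabla\bu_n$, $h_n$ are bounded in $L^2$.

Partition $\partial\Omega$ into finitely many \emph{pieces}: points, open segments and, if $d=3$, open polygons. We require the relative boundary of each piece to be a union of pieces. In case (A) we choose them so that the boundary conditions do not change on any piece of dimension $d-1$. In case (B) we take the vertices, edges and faces of $\Omega$. Steps 1--3 prove, by induction on $j=\dim S$, that
\begin{equation}\label{layer}
\int_{\{\dist(x,S)<R/k_n\}}q_n^2\,dx\to0\quad\text{for every piece $S$ and every $R>0$.}
\end{equation}
We may pass to subsequences freely.

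\emph{Step 1: localization.} Dilate the domain by $k_n$, normalizing so that the $L^2$ norms of $q_n$, $\nabla\bu_n$, $h_n$, $e_n$ are preserved. The factor $k_n^{-2}$ then disappears from \eqref{approx}. By the induction hypothesis there are $R_n\to\infty$, with $R_n=o(k_n)$, such that the $L^2$ norm of $q_n$ within distance $R_n$ of $\partial S$ tends to zero.

Use coordinates $(y,z)\in\R^{d-j}\times\R^j$ with $z$ along $S$. Take $\chi_n\in C_c^\infty(S;[0,1])$ with first and second derivatives $O(1/R_n)$, such that $\chi_n=0$ where $\dist(z,\partial S)\le R_n/4$ and $\chi_n=1$ where $\dist(z,\partial S)\ge R_n/2$. If $j=0$, there is no variable $z$ and $\chi_n=1$.

For $z\in\supp\chi_n$ and $|y|<cR_n$, the domain coincides with $W\times\R^j$, where $W$ is a fixed Lipschitz cone. In this region the boundary condition for the pressure is independent of $n$ and $z$ and is invariant under dilations of $y$. If $j\le d-2$, the same holds for the displacement. On this region define
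\[
\Theta_n=(q_n,\nabla q_n,\nabla\bu_n,h_n),\quad F_n=\chi_n\Theta_n,\quad E_n=(\nabla\chi_n\otimes\Theta_n,\ \Theta_n\Delta\chi_n,\ \chi_ne_n),
\]
and extend $F_n$ and $E_n$ by zero to $W\times\R^j$. Then $F_n$ is bounded and $E_n\to0$ in $L^2$.

Let a hat denote the Fourier transform in $z$, and let $W_R=W\cap\{|y|<R\}$. Along a subsequence,
\[
\|\widehat{\chi_nq_n}(\cdot,\xi)\|_{L^2(W_R)}^2\,d\xi\rightharpoonup\fm,\qquad\|\hat F_n(\cdot,\xi)\|_{L^2(W)}^2\,d\xi\rightharpoonup\fm',
\]
for finite measures $\fm,\fm'$ on $\R^j$. The first sequence is tight because $\nabla_z(\chi_nq_n)$ is bounded. As in Lemma~\ref{lem:fourier}(b), the condition $(q_n)_-\to0$ gives $\hat\fm\ge0$. To prove \eqref{layer} it suffices to show that $\fm=0$.

\emph{Step 2: the limit problems.} A subscript or superscript $\xi$ indicates that $\nabla$ is replaced by $\nabla_\xi=(\nabla_y,i\xi)$. The forms are now sesquilinear, integrated over $W$, and have the limiting coefficients. Unknowns and test functions satisfy the essential boundary conditions, and test functions have bounded support.

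If $j\le d-2$, let $\Xi$ be the set of $\xi$ for which there are $q\in H^1(W)\setminus\{0\}$ and $\bu\in H^1_{\rm loc}(\overline W)$, with $\nabla_\xi\bu\in L^2(W)$, that solve
\begin{equation}\label{fiber}
a_{\bu}^\xi(\bu,\bv)=\alpha(q,\dive_\xi\bv),\qquad a_p^\xi(q,\psi)=\Lambda(s_0q+\alpha\dive_\xi\bu,\psi)
\end{equation}
with $\Lambda=1$. If $j=d-1$, then $W=(0,\infty)$. In this case let $\Xi$ be the set of $\xi$ for which there are $q\in H^1(W)\setminus\{0\}$ and $h\in L^2(W)$ with
\begin{equation}\label{face}
h''=|\xi|^2h,\qquad a_p^\xi(q,\psi)=(q-h,\psi).
\end{equation}

Let $\xi_0\notin\Xi$ and $\delta>0$. We claim that, for some $C$, all $\xi$ near $\xi_0$ and all large $n$,
\begin{equation}\label{compact}
\|\widehat{\chi_nq_n}(\cdot,\xi)\|_{L^2(W_R)}\le\delta\|\hat F_n(\cdot,\xi)\|_{L^2(W)}+C\|\hat E_n(\cdot,\xi)\|_{L^2(W)}.
\end{equation}
Otherwise there are $n\to\infty$ and $\xi_n\to\xi_0$ along which, after division by $\|\hat F_n(\cdot,\xi_n)\|_{L^2(W)}$, the left side exceeds $\delta$ and $\hat E_n(\cdot,\xi_n)\to0$. Take a weak limit $(q,\nabla_{\xi_0}q,U,h)$ of the normalized $\hat F_n(\cdot,\xi_n)$. Rellich's theorem gives $q\ne0$. Test the equations with $\chi_n(z)e^{i\xi_n\cdot z}$ times functions of $y$. All terms containing $e_n$ or derivatives of $\chi_n$ are controlled by $\hat E_n$. The limit therefore satisfies \eqref{face} if $j=d-1$, and otherwise satisfies \eqref{fiber} with $U$ in place of $\nabla_{\xi_0}\bu$.

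In the latter case we must check that $U$ has this form. Its $y$-part $U_y$ is a weak limit of $y$-gradients. By Poincar\'e's inequality, it is the gradient of a function satisfying the essential condition. This settles $j=0$. If $j=1$, the function $\widehat{\chi_n\partial_z\bu_n}$ satisfies the essential condition, and
\[
\nabla_y\widehat{\chi_n\partial_z\bu_n}=i\xi\,\widehat{\chi_n\nabla_y\bu_n}-\widehat{\chi_n'\nabla_y\bu_n}.
\]
Hence $U_z\in H^1(W)$ satisfies the essential condition, and $\nabla_yU_z=i\xi_0U_y$. If $\xi_0\ne0$, take $\bu=U_z/(i\xi_0)$. If $\xi_0=0$, then $U_z$ is a constant in $L^2(W)$, so $U_z=0$. In all cases we obtain $\xi_0\in\Xi$, a contradiction.

By \eqref{compact}, $\fm\le2\delta^2\fm'$ on an open set containing the complement of $\Xi$. Since $\delta$ is arbitrary, $\fm$ is carried by $\Xi$.

\emph{Step 3: the set $\Xi$.} Let $j=d-1$ and let $\xi$ be small. The homogeneous equation for $q$ in \eqref{face} has two distinct, nonzero, purely imaginary characteristic roots. So the only square integrable solutions of \eqref{face} are multiples of $e^{-|\xi|y}$, and there are none if $\xi=0$. Such a function does not vanish at $y=0$. It does not satisfy the no-flux condition either, since $-\kappa_{yy}|\xi|+i\kappa_{yz}\cdot\xi\ne0$. Thus $\Xi$ omits a neighborhood of $0$.

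Let $j\le d-2$, so that $j\le1$. Any solution of \eqref{fiber} may be used as a test function. For $\xi\ne0$ this follows by cutting off. For $\xi=0$ or $j=0$, cut off $\bu-\boldsymbol c_\rho$ at radius $\rho\to\infty$ and use Poincar\'e's inequality on $W_{2\rho}\setminus W_\rho$. Here $\boldsymbol c_\rho=0$ if $\partial W$ has a clamped part, and $\boldsymbol c_\rho$ is the mean over this annulus otherwise. Two solutions with the same $\xi$ and with real parameters $\Lambda,\Lambda'$ therefore satisfy
\[
a_p^\xi(q,q')=\Lambda B=\Lambda'B,\qquad B=s_0(q,q')+a_{\bu}^\xi(\bu,\bu').
\]
If $\Lambda\ne\Lambda'$, they are orthogonal for $a_p^\xi$. By separability, only countably many real $\Lambda$ occur for each $\xi$.

The dilation $(q,\bu)\mapsto(q(\rho y),\rho^{-1}\bu(\rho y))$ changes $(\xi,\Lambda)$ into $(\rho\xi,\rho^2\Lambda)$. For $j=0$ or $\xi=0$, one solution would produce a continuum of values of $\Lambda$. Hence $\Xi$ is empty if $j=0$, and $0\notin\Xi$ if $j=1$. For $j=1$, scaling to $\xi=\pm1$ shows that $\Xi$ is countable. In every case $\fm=0$, by Lemma~\ref{lem:fourier}(a) when $j\ge1$. This proves \eqref{layer}.

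\emph{Step 4: the interior.} Suppose that $\bar q_n\to0$. We return to the original variables and drop the index $n$ on functions. By \eqref{layer} there are $R_n\to\infty$ and cutoffs $\eta\in C_c^\infty(\Omega;[0,1])$, supported in $\{\dd>R_n/k_n\}$, such that $\|(1-\eta)q\|\to0$ and $|\nabla^l\eta|\le C(k_n/R_n)^l$ for $l=1,2$.

Put $\zeta=Mq$. For harmonic $w$, interior estimates give $\|\nabla(\eta^2w)\|\le C(k_n/R_n)\|w\|$. So \eqref{approx} yields $(\zeta,\eta^2w)=o(1)\|w\|$. Let $g=(I-P)q$. Both $q-\zeta$ and $g-\zeta$ are harmonic and bounded in $L^2$. Therefore
\begin{align*}
(\zeta,q)&=(\zeta,\eta^2q)+o(1)=\|\eta\zeta\|^2+o(1),\\
\|\eta\zeta\|^2&=(\zeta,\eta^2g)+o(1)\le\tfrac12\|\eta\zeta\|^2+\tfrac12\|g\|^2+o(1).
\end{align*}
Thus $(\zeta,q)\le\|g\|^2+o(1)$. But $(\zeta,q)=\|g\|^2+(MPq,Pq)$ by Lemma~\ref{lem:M}, so $(MPq,Pq)\to0$. Since $\overline{Pq}=\bar q\to0$, we get $Pq\to0$, and hence $h=KPq\to0$.

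The function $v(x)=k_n^{-d/2}(\eta q)(x/k_n)$ is then bounded in $H^1(\R^d)$, and $\dive(\kappa\nabla v)+v\to0$ in $L^2(\R^d)$. Lemma~\ref{lem:fourier}(b) gives $\|\eta q\|\to0$. This contradicts $\|q\|=1$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Assume \textup{(N)}. The system is injection controllable in some finite time if and only if every consolidation mode changes sign in $\Omega$. Only finitely many eigenvalues have a mode that does not change sign.
\end{theorem}
\begin{proof}
A nonnegative quasimode, renormalized in $L^2(\Omega)$, would satisfy the hypotheses of Lemma~\ref{lem:high} with $e_n=k_n^{-2}M(L-k_n^2)q_n$. Testing \eqref{approx} with $\psi\in C_c^\infty(\Omega)$ shows that $Mq_n\rightharpoonup0$. Since $M$ is invertible, $\bar q_n\to0$, which contradicts that lemma. Lemmas~\ref{lem:dual}(b) and~\ref{lem:reduce} now give the result.
\end{proof}

\subsection{Nearly confined bodies}
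We finally show that the phenomenon of Section~\ref{sec:C} does not depend on the degeneracy $M1=0$.

\begin{theorem}\label{thm:robust}
Fix a polyhedral $\Omega$, the constants $\lambda,\mu,\alpha$, a scalar $\kappa$, and a compact subset $F_0$ of an open face. There is $\varepsilon>0$ with the following property. If \textup{(N)} holds with $\Gamma_p=\partial\Omega$, $\Gamma_t\subset F_0$ and $s_0+|\Gamma_t|\le\varepsilon$, then every mode changes sign, and the system is injection controllable in some finite time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:criterion} it suffices to prove the assertion about modes. Suppose that it fails along a sequence of systems with $s_0+|\Gamma_t|\to0$. After normalization we are in case (B). Denote the operators by $M_n$, and let $M$ be the operator of setting (C). There are modes $\phi_n\ge0$ with $\|\phi_n\|=1$ and eigenvalues $k_n^2$, and we may assume that $\phi_n\rightharpoonup\phi$ in $L^2$.

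The corresponding displacements are bounded in $H^1$. By compactness of the trace, any weak limit vanishes on all of $\partial\Omega$, so it equals $\bu[\phi]$ for setting (C). Hence $M_n\phi_n\rightharpoonup M\phi$. If $k_n$ is bounded along a subsequence, then $\phi_n\to\phi$ strongly along it, and $\phi$ is a nonnegative mode in setting (C). This contradicts Theorem~\ref{thm:poly} and Lemma~\ref{lem:dual}(b).

So $k=k_n\to\infty$, and $M\phi=0$. Thus $\phi$ is a constant $c_0$, and $c_0>0$ by Lemma~\ref{lem:high}. The harmonic functions $h_n=\phi_n-M_n\phi_n$ converge to $c_0$ weakly and locally uniformly, and
\begin{equation}\label{helm}
\Delta\phi_n+k^2\phi_n=k^2h_n.
\end{equation}

There is an edge of $\Omega$ (a vertex if $d=2$) with interior angle less than $\pi$. For $d=3$, one is found from a convex corner of a cross section near a vertex of the convex hull. Let $\nu_1,\nu_2$ be the inward unit normals of the two adjacent faces, and let $\dd_1,\dd_2$ be the affine distance functions to their planes. Choose a small ball $B\Subset\Omega$ on the bisector, so close to the edge that for each face it lies in a right cylinder contained in $\Omega$ and based on that face. We claim that
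\begin{equation}\label{cos}
\phi_n\cos(k\dd_i)\rightharpoonup-c_0/2\quad\text{in }L^2(B),\qquad i=1,2.
\end{equation}
Use coordinates $(x',s)$ in the cylinder, with $s=\dd_i$, and let $a(x')$ be smooth and compactly supported in its base. Set $Z=\int a\phi_n\,dx'$ and $Y=\int ah_n\,dx'$. Since $Y''=-\int h_n\Delta_{x'}a\,dx'$ is bounded in $L^2$, the functions $Y$ converge to $c_0\int a$ uniformly up to $s=0$. By \eqref{helm}, $(Z-Y)''+k^2(Z-Y)$ is bounded in $L^2$. As $Z(0)=0$,
\[
Z=Y-Y(0)\cos ks+b_n\sin ks+O(1/k),
\]
and $b_n$ is bounded because $Z$ is bounded in $L^2$. This proves \eqref{cos} for test functions of product form, and hence in general.

Take $0\le\chi\in C_c^\infty(B)$ with $\int\chi=1$. Push the measure $\chi\phi_n\,dx$ forward to the torus $(\R/2\pi\mathbb Z)^2$ by the map $(k\dd_1,k\dd_2)$, and take a weak limit. This limit is a nonnegative measure of mass $c_0$. For $l\in\mathbb Z^2\setminus\{0\}$, test \eqref{helm} with $k^{-2}\chi e^{ik(l_1\dd_1+l_2\dd_2)}$. We find that the $l$-th Fourier coefficient of the limit vanishes unless $|l_1\nu_1+l_2\nu_2|=1$, which holds for only finitely many $l$. The density of the limit with respect to normalized Haar measure is therefore a trigonometric polynomial $\Psi(\theta_1,\theta_2)\ge0$, and
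\begin{equation}\label{torus}
\sum_{i,j=1}^2(\nu_i\cdot\nu_j)\,\partial_i\partial_j\Psi+\Psi=c_0.
\end{equation}
By \eqref{cos}, the average of $\Psi$ over $\theta_2$ has the form $c_0-c_0\cos\theta_1+b\sin\theta_1$, which vanishes at $\theta_1=0$. So $\Psi=0$ on the line $\theta_1=0$, and likewise on the line $\theta_2=0$. Since $\Psi\ge0$, its gradient also vanishes on both lines, and its Hessian vanishes at the origin. Then \eqref{torus} gives $c_0=0$, a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}
The coupling between flow and deformation can remove the obstruction that the comparison principle places on one-signed controls. In setting (C), injection alone brings every state to rest unless the body is a ball, and on polyhedral domains it does so in any time with sharp cost $e^{C/T}$. In setting (N), controllability is decided by the signs of the modes for finitely many eigenvalues, and it holds for the nearly confined bodies of Theorem~\ref{thm:robust}.

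We have not determined the minimal control time in setting (N), or in setting (C) for smooth domains other than balls with two or more Schiffer eigenvalues. Sources restricted to a small interior well, heterogeneous coefficients, and uniform versions of these results for the discrete scheme of \cite{KLS} also remain open.

\end{document}
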